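# Optimal Polynomial-Time Guarantees for Convex Adversarial Learning under Weak Supervision, Assuming NP ≠ RP

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial weak supervision, statistics of the sources confine the unknown labels to a polytope of feasible labelings. Mazzetto et al. (2021) bound the excess risk of their minimax learner by $BD$ plus sampling terms, where $B$ bounds the loss and $D$ is the diameter of the polytope. We determine how far efficient learners can improve the term $BD$.

Fix a convex, continuously differentiable loss on a polytope of predictions, and numbers $d,\rho>0$. Consider instances with a convex model class, diameter at most $d$, and some model whose excess risk is at most $\rho$ under every feasible labeling. We identify a threshold $\Phi(d,\rho)$, defined by an optimization problem about a single random data point. Given a routine that fits the class to soft labels, a new polynomial-time learner attains excess risk $\Phi+\varepsilon$, for any fixed $\varepsilon>0$. Unless NP = RP, no polynomial-time learner that sees only the feasible set and the class, and returns a model in the class, attains $\Phi-\varepsilon$.

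For $k$ classes and $d\le 2(1-1/k)$, the threshold is $d/2$ for the expected 0–1 loss and $\min\{d/2,\sqrt{2d\rho}\}$ for the Brier loss. For the logarithmic loss on probabilities bounded away from zero, it is at most $\rho+\sqrt{2(k-1)\rho}$, while the minimax learner can have excess risk close to $B$.

## 1. Introduction

Weak supervision replaces hand labels with noisy sources whose errors may be strongly correlated. The adversarial approach avoids modeling these correlations. It estimates a few statistics of each source, and treats every labeling that agrees with them as possible.

Mazzetto et al. (2021) made this approach rigorous for multiclass tasks. Their learner minimizes the largest empirical risk over the feasible labelings, which is tractable for convex models. Their generalization bound has one term that need not vanish as the unlabeled sample grows. It is $BD$, the bound on the loss times the average diameter of the feasible set.

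This term can greatly overstate the information that is missing. Labelings that are far apart may favor nearly the same model, and then that model has small excess risk whichever labeling is true. With unlimited computation one could find it, and replace $BD$ by the smallest achievable worst-case excess risk, which we call $\rho^*$.

In this paper, we ask how much of the gap between $BD$ and $\rho^*$ can be closed in polynomial time. The answer depends on the loss. With the expected 0–1 loss and 100 classes, it is hard to find a model with worst-case excess error 0.98, even when one with worst-case excess error 0.01 exists, unless NP = RP. With the Brier or logarithmic loss, an efficient learner can guarantee an excess risk of order $\sqrt{\rho^*}$.

**Contributions.** Throughout, the loss is fixed, convex and continuously differentiable, the model class is convex, and instances satisfy $D\le d$ and $\rho^*\le\rho$ for fixed $d,\rho>0$.

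1. We define a threshold $\Phi(d,\rho)$ and give a learner that attains it up to any fixed additive error. It uses a constant number of model fits and projections onto the feasible set (§4).

2. We evaluate $\Phi$ exactly for the expected 0–1 and Brier losses when $d\le 2(1-1/k)$. We also find its leading term for the binary logistic loss with a large logit range and $d\le1$, and for the logarithmic loss with small $\rho$ and $d$ not too small (§4.1).

3. We show, with no complexity assumption, that the minimax learner can be worse than ours by an unbounded factor (§4.1).

4. We prove that no polynomial-time learner for general convex classes beats $\Phi$ by a constant, unless NP = RP. Here the learner receives the feasible set and must return a model in the class (§5).

## 2. Related Work

The adversarial treatment of weak sources goes back to Balsubramani & Freund (2015) and Arachie & Huang (2019). The closest work is Mazzetto et al. (2021), whose setting and diameter we adopt. An & Dasgupta (2024) prove convergence rates under the logarithmic loss as the intervals shrink, and Álvarez et al. (2025) derive confidence intervals from the feasible set. Mazzetto et al. (2022) give tight lower bounds for learning with attributes. Venkatesh et al. (2026) and Anahtarci (2026) give minimax lower bounds under ambiguous supervision. These lower bounds concern missing information. Ours applies when the information is present but cannot be used efficiently.

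Worst-case excess risk is called *maximum regret* in robust optimization (Aissi et al., 2009). Minimizing it is NP-hard for linear programs (Averbakh & Lebedev, 2005), and the midpoint rule is a 2-approximation for combinatorial problems with interval costs (Kasperski & Zieliński, 2006). The related Chebyshev center problem is NP-hard (Xia et al., 2019). Probabilistically checkable proofs (PCPs) give inapproximability of the *value* of quadratic maximization over polytopes (Bellare & Rogaway, 1995; Brieden, 2002). This does not make learning hard, since a learner need not evaluate its own regret. We know of no published loss-by-loss characterization of what efficient learners can attain.

Our result has the form of Raghavendra's (2008) theorem for constraint satisfaction, in which one relaxation gives both the algorithm and the hardness. The algorithm uses online gradient ascent (Zinkevich, 2003) to pass a calibration test. This idea comes from defensive forecasting (Vovk et al., 2005) and expected variational inequalities (Zhang et al., 2025). The reduction combines the PCP theorem (Arora et al., 1998), unique satisfiability (Valiant & Vazirani, 1986), and the sequence form of game trees (Koller et al., 1994). Its recursion, in which one deviation from a prescribed answer makes every later claim false, resembles unambiguous interactive proofs (Reingold et al., 2016).

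## 3. Preliminaries

Proofs appear in the appendix. There are $k\ge2$ classes, represented by the basis vectors $e_1,\dots,e_k$, and $\tilde{\mathcal Y}$ is the probability simplex that they span. Predictions lie in a fixed rational polytope $U$. For example, they may be probability vectors or bounded logits.

We assume that each function $u\mapsto\ell(u,e_c)$ is convex and continuously differentiable on a neighborhood of $U$, and maps $U$ into $[0,B]$. For $y\in\tilde{\mathcal Y}$, we set $\ell(u,y)=\sum_c y_c\,\ell(u,e_c)$. Gradients are taken with respect to $u$.

A labeling of the unlabeled points $x_1,\dots,x_m$ is a matrix $Y=[y_1,\dots,y_m]\in\tilde{\mathcal Y}^m$. Inner products and norms of such matrices are averaged over the points:

$$\langle Y,Z\rangle=\frac1m\sum_j y_j^Tz_j,\qquad \|Y\|^2=\langle Y,Y\rangle,\qquad \|Y\|_1=\frac1m\sum_j\|y_j\|_1 .$$

We identify a model $h$ with its table of predictions in $U^m$. Its empirical risk is $\hat R(h,Y)=\frac1m\sum_j\ell(h(x_j),y_j)$. Since the entries of $y_j-z_j$ sum to zero,

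$$|\hat R(h,Y)-\hat R(h,Z)|\le \tfrac B2\|Y-Z\|_1. \tag{1}$$

An *instance* consists of a nonempty polytope $\mathcal F\subseteq\tilde{\mathcal Y}^m$ of feasible labelings, given by rational linear constraints, and a compact convex class $\mathcal H\subseteq U^m$. Both applications of Mazzetto et al. (2021) have this form: convex combinations of the sources, and the logits of norm-bounded multinomial logistic regression. A *fitting routine* minimizes $\hat R(\cdot,Y)$ over $\mathcal H$ in polynomial time, up to any fixed additive error.

Intervals on the statistics of weak sources always define a polytope. The converse holds as well.

**Lemma 1** (Polytopes Are Feasible Sets)**.** Every rational linear inequality on labelings is equivalent to an interval constraint on the expected error $\frac1m\sum_j(1-\phi(x_j)^Ty_j)$ of a soft source $\phi$. The interval can have any prescribed positive rational width, and the source and interval can be computed in polynomial time.

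We define the excess risk, the worst-case excess risk, and its optimum as

$$\mathcal E(h,Y)=\hat R(h,Y)-\min_{h'\in\mathcal H}\hat R(h',Y),\qquad \mathcal E(h)=\max_{Y\in\mathcal F}\mathcal E(h,Y),\qquad \rho^*=\min_{h\in\mathcal H}\mathcal E(h).$$

The function $\mathcal E(h,Y)$ is convex in each argument. The diameter is $D=\max_{Y,Z\in\mathcal F}\|Y-Z\|_1$. A *$(d,\rho)$-instance* is one with $D\le d$ and $\rho^*\le\rho$.

The *minimax learner* returns a minimizer $\hat h$ of $\max_{Y\in\mathcal F}\hat R(h,Y)$. Theorem 8 of Mazzetto et al. (2021) states that, if the true labeling is feasible, then with probability $1-\delta$ the true risk $R$ satisfies

$$R(\hat h)\le\min_{h\in\mathcal H}R(h)+BD+4\sup_{Y\in\mathcal F}\hat{\mathfrak R}_m(Y)+O\Big(B\sqrt{\ln(1/\delta)/m}\Big), \tag{2}$$

where $\hat{\mathfrak R}_m$ is the empirical Rademacher average of the loss class. The last two terms come from uniform convergence. Hence (2) holds for any learned $h\in\mathcal H$ with $\mathcal E(h)$ in place of $BD$, and $\mathcal E(h)$ is the quantity that we study.

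A factor of two can be saved at once. For $Z\in\mathcal F$ and $h\in\mathcal H$, inequality (1) gives

$$\hat R(\hat h,Z)\le\max_{Y\in\mathcal F}\hat R(h,Y)\le\hat R(h,Z)+BD/2,$$

so $\mathcal E(\hat h)\le BD/2$.

## 4. Learning Algorithm

Suppose that a learner guesses a feasible labeling and fits a model to it. At a random data point, five objects matter:

- the guessed label $y$ and the fitted prediction $u$;
- the adversary's label $z$ and the prediction $w$ of the best model for the adversary's labeling;
- the prediction $v$ of a model that attains $\rho^*$.

On the compact set $\Omega=\tilde{\mathcal Y}\times U\times\tilde{\mathcal Y}\times U\times U$ of tuples $(y,u,z,v,w)$, define

$$\begin{aligned}
f_0&=\ell(u,z)-\ell(w,z), & f_1&=\|z-y\|_1-d,\\
f_2&=\ell(v,y)-\ell(u,y)-\rho,\qquad & f_3&=\ell(v,z)-\ell(w,z)-\rho,\\
f_4&=\nabla\ell(u,y)^T(u-v), & f_5&=\nabla\ell(u,y)^T(u-w).
\end{aligned}$$

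The average of $f_0$ is the learner's excess risk. On a $(d,\rho)$-instance, the averages of $f_1,f_2,f_3$ are nonpositive. So are those of $f_4,f_5$, by first-order optimality of the fit. The threshold adds one more condition, that the guess is calibrated.

**Definition 2** (Threshold)**.** A probability distribution on $\Omega$ is *admissible* if

$$\mathbb E f_i\le0\quad\text{for } i=1,\dots,5,\qquad\text{and}\qquad \mathbb E[z\mid y,u]=y .$$

We let $\Phi=\Phi(d,\rho)$ be the supremum of $\mathbb E f_0$ over the admissible distributions.

The choice $z=y$ and $u=v=w$ is admissible, so $\Phi\ge0$. In general, no guess is calibrated against all feasible labelings at once. The next lemma shows that it is enough to pass a single one-sided test.

**Lemma 3** (One Calibration Test Suffices)**.** For every $\varepsilon>0$, there are $\lambda_1,\dots,\lambda_5\ge0$ and a polynomial map $T:\tilde{\mathcal Y}\times U\to\mathbb R^k$ with rational coefficients such that, everywhere on $\Omega$,

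$$f_0\le\Phi+\varepsilon+\sum_{i=1}^5\lambda_if_i+T(y,u)^T(z-y). \tag{3}$$

The map $T$ depends on $\ell,d,\rho,\varepsilon$, but not on the instance. Let $L$ be a positive integer bound on $\|T\|_2$.

---

**Algorithm 1** Calibrated Refitting

**Input:** feasible set $\mathcal F$, fitting routine for $\mathcal H$

1. Set $\eta=\varepsilon/L^2$ and $N=\lceil 2L^2/\varepsilon^2\rceil$, and pick any $Y_1\in\mathcal F$.
2. For $t=1,\dots,N$:
   - Fit $h_t\in\mathcal H$ to the labeling $Y_t$.
   - Let $G_t$ be the matrix whose $j$-th column is $T(y_{t,j},h_t(x_j))$.
   - Let $Y_{t+1}$ be the Euclidean projection of $Y_t+\eta G_t$ onto $\mathcal F$.
3. Return $\bar h=\frac1N\sum_t h_t$.

---

**Theorem 4** (Upper Bound)**.** Fix a loss as in Section 3, numbers $d,\rho>0$, and a rational $\varepsilon>0$. There is a constant $\zeta>0$ such that Algorithm 1, with a fitting routine of additive error $\zeta$, runs in polynomial time and satisfies

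$$\mathcal E(\bar h)\le\Phi(d,\rho)+3\varepsilon$$

on every $(d,\rho)$-instance.

### 4.1. Applications

We now evaluate the threshold for four standard losses.

**Theorem 5** (Values of the Threshold)**.** For every loss as in Section 3, we have $\Phi(d,\rho)\le Bd/2$. Moreover, the following hold.

1. *Expected 0–1 loss.* Let $U=\tilde{\mathcal Y}$ and $\ell(u,e_c)=1-u_c$. For $d\le2(1-1/k)$ and every $\rho>0$,
$$\Phi=d/2 .$$

2. *Brier loss.* Let $U=\tilde{\mathcal Y}$ and $\ell(u,e_c)=\|u-e_c\|_2^2$. For $d\le2(1-1/k)$,
$$\Phi=\min\{d/2,\ \sqrt{2d\rho}\} .$$

3. *Binary logistic loss.* Let $k=2$, $U=[-b,b]$ and $\ell(u,y)=\ln(1+e^u)-y_1u$. For $d\le1$ and $e^{-b}\le\rho\le1$,
$$\frac{bd}4-\frac d4\ln\frac1\rho-\rho\ \le\ \Phi\ \le\ \frac{bd}4+d\ln2+2\rho .$$

4. *Logarithmic loss.* Let $U=\{u\in\tilde{\mathcal Y}:\min_cu_c\ge\tau\}$ with $0<\tau<1/k$, and $\ell(u,e_c)=-\ln u_c$. For all $d$ and $\rho$,
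$$\Phi\le\rho+\sqrt{2(k-1)\rho} .$$
If $d\ge4k\tau$, then $\Phi=\sqrt{2(k-1)\rho}+O(\rho)$ as $\rho\to0$ with $k,\tau,d$ fixed.

For the Brier loss, the proof gives a simpler learner that needs neither $d$ nor $\rho$. A single exact fit to the feasible labeling of smallest Euclidean norm has $\mathcal E\le\min\{D/2,\sqrt{2D\rho^*}\}$. The corresponding term in (2) is $2D$.

For the logarithmic loss, the upper bound depends on neither $B$ nor $D$. The minimax learner has no such guarantee.

**Proposition 6** (Suboptimality of the Minimax Learner)**.** Consider the logarithmic loss with $k=3$, $\tau\le1/9$ and $B=\ln(1/\tau)$. For every $\rho\in(0,1]$, there is an instance with $\rho^*\le\rho$ on which the minimax learner has excess risk at least $B-\rho-3\tau$ under a hard feasible labeling.

On the same instance, Algorithm 1 has worst-case excess risk at most $\rho+2\sqrt\rho+3\varepsilon$.

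## 5. Lower Bound

We now show that passing one calibration test is as much as an efficient learner can do.

**Theorem 7** (Lower Bound)**.** Fix a loss as in Section 3, and numbers $d,\rho,\varepsilon>0$. Suppose that a randomized polynomial-time algorithm, given any $(d,\rho)$-instance, returns with probability at least $2/3$ a model $h\in\mathcal H$ with

$$\mathcal E(h)\le\Phi(d,\rho)-\varepsilon .$$

Then NP = RP. This holds even if $\mathcal H$ is an explicitly given product of rational polytopes of constant dimension.

For such classes, a grid search in each factor is a fitting routine. Thus Theorems 4 and 7 apply to the same instances. By Lemma 1, their feasible sets come from error intervals on weak sources.

The proof has two parts. The first builds a polytope of probability vectors in which mass can concentrate only on a hidden list of answers. It nests the PCP theorem a constant number of times, so that each proof certifies the answers given about the earlier ones.

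**Lemma 8** (Hidden Answers)**.** For every $\delta>0$, there are a finite set $\mathcal A$ and a polynomial-time algorithm with the following behavior. Given a Boolean circuit $C$, it outputs a finite set $Q$ and linear constraints for a nonempty polytope $\mathcal P$. The elements of $\mathcal P$ are tuples $p=(p_q)_{q\in Q}$ of probability vectors on $\mathcal A$. With $q$ uniform in $Q$:

1. If $C$ is unsatisfiable, then every $p\in\mathcal P$ has $\mathbb E_q\sum_a p_q(a)^2\le\delta$.
2. If $C$ has exactly one satisfying input, then there are answers $a_q\in\mathcal A$ such that every $p\in\mathcal P$ has $\mathbb E_q\sum_{a\ne a_q}p_q(a)^2\le\delta$, and the tuple of point masses at the $a_q$ belongs to $\mathcal P$.

The second part turns an admissible distribution into a block of data points, with one labeling for each answer. These labelings point in orthogonal directions from a common center. Mass that is spread over many answers therefore has almost no effect on the labels.

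**Lemma 9** (Blocks)**.** For every $\sigma>0$ and finite set $\mathcal A$, there are a finite block of points, rational labelings $\bar Y$ and $(Z^a)_{a\in\mathcal A}$ of the block, a rational polytope $\mathcal B$ of models on it, and a number $R_0$, such that for every $a\in\mathcal A$:

1. $\|Z^a-\bar Y\|\le1$ and $\|Z^a-\bar Y\|_1\le d+\sigma$. Also, $Z^a-\bar Y$ is orthogonal to $Z^{a'}-\bar Y$ for all $a'\ne a$.
2. $\min_{h\in\mathcal B}\hat R(h,\bar Y)\ge R_0-\sigma$ and $\min_{h\in\mathcal B}\hat R(h,Z^a)\le R_0-\Phi+2\sigma$.
3. Some $h^a\in\mathcal B$ has excess risk at most $\rho+3\sigma$, relative to $\mathcal B$, under both $\bar Y$ and $Z^a$.

The hard instance has one block for each $q\in Q$. If $C$ has a unique satisfying input, then using $h^{a_q}$ on block $q$ is good for every feasible labeling. Any model that beats $\Phi$ must do noticeably better than $R_0$ on some feasible labeling. A linear program detects this, and it cannot happen when $C$ is unsatisfiable.

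## 6. Conclusion

For smooth convex losses and general convex classes, we determined the best replacement for the diameter term that is attainable in polynomial time, assuming NP ≠ RP. For the expected 0–1 loss and $d\le2(1-1/k)$, the minimax learner is already optimal, even when a nearly perfect choice of model exists. For the Brier and logarithmic losses, the optimal guarantee scales as $\sqrt\rho$ in the ranges of Theorem 5.

The lower bound has three limits. It concerns learners that see the labeled data only through the feasible set. Its model classes are built for the reduction, so particular classes may be easier. Finally, $d$, $\rho$ and $\varepsilon$ are constants, and we leave open the regime in which they shrink with the size of the instance.

## A. Deferred proofs

We use two results from complexity theory.

*PCP theorem* (Arora et al., 1998; for efficient construction of the proof, see Barak & Goldreich, 2008). There are a constant $\gamma>0$ and two polynomial-time maps. The first sends a circuit $C$ to a nonempty CNF formula $\varphi(C)$ with three distinct variables per clause. The second sends $C$ and an input $\omega$ to an assignment $\pi(C,\omega)$. If $C(\omega)=1$, then $\pi(C,\omega)$ satisfies $\varphi(C)$. If $C$ is unsatisfiable, then every assignment violates at least a $\gamma$ fraction of the clauses.

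*Unique satisfiability* (Valiant & Vazirani, 1986). Suppose that a randomized polynomial-time algorithm always rejects unsatisfiable circuits, and accepts circuits with exactly one satisfying input with probability at least $2/3$. Then NP = RP.

**Proof of Lemma 1.** Let the inequality be $\sum_j a_j^Ty_j\le\beta$. The entries of each $y_j$ sum to one. After changing $\beta$, we may therefore assume that the entries of each $a_j$ sum to zero.

For small rational $\kappa>0$, the vector $\phi(x_j)=\mathbf 1/k-\kappa a_j$ lies in $\tilde{\mathcal Y}$. The expected error of $\phi$ is $1-\frac1k+\frac\kappa m\sum_ja_j^Ty_j$. Take the interval of the prescribed width whose right endpoint is $1-\frac1k+\frac{\kappa\beta}m$. The right endpoint imposes the given inequality. For a sufficiently small $\kappa$ of polynomial bit length, every labeling satisfies the constraint at the left endpoint. ∎

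**Proof of Lemma 3.** For a distribution $\mu$ on $\Omega$, a vector $\lambda\ge0$ and a continuous map $T$, let

$$\Lambda(\mu;\lambda,T)=\mathbb E_\mu\Big[f_0-\sum_i\lambda_if_i-T(y,u)^T(z-y)\Big].$$

The condition $\mathbb E[z\mid y,u]=y$ holds exactly when the last term has mean zero for every continuous $T$. Hence $\inf_{\lambda,T}\Lambda$ equals $\mathbb E_\mu f_0$ if $\mu$ is admissible, and $-\infty$ otherwise.

The distributions on $\Omega$ form a weakly compact convex set, and $\Lambda$ is affine and continuous in each of $\mu$ and $(\lambda,T)$. Under these conditions, Sion's (1958) theorem allows us to exchange supremum and infimum. Thus $\inf_{\lambda,T}\max_\mu\Lambda=\Phi$.

Choose $(\lambda,T)$ with $\max_\mu\Lambda\le\Phi+\varepsilon/2$. Point masses give (3) with $\varepsilon/2$ in place of $\varepsilon$. By the Weierstrass theorem, we can replace $T$ with a rational polynomial map at a further cost of $\varepsilon/2$. ∎

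**Proof of Theorem 4.** Let $h^\circ$ attain $\rho^*$. Fix $Z\in\mathcal F$, and let $h^Z$ minimize $\hat R(\cdot,Z)$. For each $t$, we average (3) over the $m$ tuples

$$(y,u,z,v,w)=\big(y_{t,j},\,h_t(x_j),\,z_j,\,h^\circ(x_j),\,h^Z(x_j)\big).$$

The average of $f_0$ is $\mathcal E(h_t,Z)$. The average of $f_1$ is nonpositive because $D\le d$. The averages of $f_2$ and $f_3$ are nonpositive because $\mathcal E(h^\circ)\le\rho$.

To handle $f_4$ and $f_5$, take $h\in\mathcal H$ and $s\in(0,1]$. The model $h_t+s(h-h_t)$ belongs to $\mathcal H$, and $h_t$ is optimal for $Y_t$ up to $\zeta$. By uniform continuity of the gradient,

$$-\zeta\le\frac sm\sum_j\nabla\ell(h_t(x_j),y_{t,j})^T\big(h(x_j)-h_t(x_j)\big)+s\,\kappa(s),$$

where the function $\kappa$ depends only on the loss and $\kappa(s)\to0$ as $s\to0$. So the averages of $f_4$ and $f_5$ are at most $\zeta/s+\kappa(s)$. Choose $s$, and then $\zeta$, so that $(\lambda_4+\lambda_5)(\zeta/s+\kappa(s))\le\varepsilon$. We obtain

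$$\mathcal E(h_t,Z)\le\Phi+2\varepsilon+\langle G_t,Z-Y_t\rangle .$$

Projection onto $\mathcal F$ does not increase the distance to $Z$, so

$$\|Y_{t+1}-Z\|^2\le\|Y_t-Z\|^2-2\eta\langle G_t,Z-Y_t\rangle+\eta^2L^2 .$$

Summing over $t$ and using $\|Y_1-Z\|^2\le2$ gives

$$\frac1N\sum_t\langle G_t,Z-Y_t\rangle\le\frac1{\eta N}+\frac{\eta L^2}2\le\varepsilon .$$

By convexity, $\mathcal E(\bar h,Z)\le\Phi+3\varepsilon$.

Each projection is a rational convex quadratic program, which can be solved exactly in polynomial time (Kozlov et al., 1980). Since $N$ is a constant, the running time and all bit lengths are polynomial. ∎

**Proof of Theorem 5.** Fix an admissible distribution. For $x\in\{v,w\}$, define

$$\beta(x)=\ell(x,y)-\ell(u,y)-\nabla\ell(u,y)^T(x-u)\ge0,\qquad \Gamma(x)=\sum_c(z_c-y_c)\big(\ell(u,e_c)-\ell(x,e_c)\big).$$

The constraints on $f_4$ and $f_5$ give $\mathbb E[\ell(x,y)-\ell(u,y)]\ge\mathbb E\beta(x)$. By linearity in the label,

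$$\ell(u,z)-\ell(x,z)=\Gamma(x)-[\ell(x,y)-\ell(u,y)].$$

Together with the constraints on $f_2$ and $f_3$, these yield

$$\mathbb E\beta(v)\le\rho,\qquad \mathbb Ef_0\le\mathbb E\Gamma(w)-\mathbb E\beta(w),\qquad \mathbb Ef_0\le\rho+\mathbb E\Gamma(v)-\mathbb E\beta(v). \tag{4}$$

By calibration and (1), $\mathbb E\Gamma(w)=\mathbb E[\ell(w,y)-\ell(w,z)]\le Bd/2$. This proves the general bound.

Below, $z\sim y$ means that $z=e_c$ with probability $y_c$. In that case,

$$\mathbb E\|z-y\|_2^2=1-\|y\|_2^2,\qquad \mathbb E\|z-y\|_1=2(1-\|y\|_2^2).$$

*Expected 0–1 loss.* The upper bound is the general one with $B=1$. For the lower bound, let $y=u$ be uniform. With probability $d/(2-2/k)$ draw $z\sim y$, and otherwise set $z=y$. Put $v=w=z$. The function $\ell(\cdot,y)$ is constant on $U$, so this distribution is admissible. It has $\mathbb Ef_0=d/2$.

*Brier loss.* Here $\beta(x)=\|x-u\|_2^2$ and $\Gamma(x)=2(z-y)^T(x-u)$. Calibration implies $\mathbb E\,y^T(z-y)\ge0$, so

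$$\mathbb E\|z-y\|_2^2\le\mathbb E\,z^T(z-y)\le\tfrac12\mathbb E\|z-y\|_1\le d/2 .$$

Let $t_x=\sqrt{\mathbb E\beta(x)}$. By the Cauchy–Schwarz inequality, $\mathbb E\Gamma(x)-\mathbb E\beta(x)\le t_x\sqrt{2d}-t_x^2$. This expression increases on $[0,\sqrt{d/2}]$, and its maximum is $d/2$.

Taking $x=w$ in (4) gives $\mathbb Ef_0\le d/2$. If $\rho\le d/2$, taking $x=v$ and using $t_v\le\sqrt\rho$ gives $\mathbb Ef_0\le\sqrt{2d\rho}$. If $\rho>d/2$, then $d/2$ is already the smaller bound.

This argument uses calibration only through $\mathbb E\,y^T(z-y)\ge0$. The minimum-norm labeling $Y\in\mathcal F$ satisfies $\langle Y,Z-Y\rangle\ge0$ for all $Z\in\mathcal F$. This proves the remark that follows the theorem.

For the lower bound, take a constant $y=u$ with $1-\|y\|_2^2=d/2$, and let $z\sim y$. Set

$$t=\min\{1/2,\sqrt{2\rho/d}\},\qquad r=1-\sqrt{1-2t},\qquad v=y+t(z-y),\qquad w=y+r(z-y).$$

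Then $\nabla\ell(u,y)=0$ and $\mathbb Ef_1=0$. Since $(1-t)^2-(1-r)^2=t^2$, we have $\mathbb Ef_2=\mathbb Ef_3=t^2d/2-\rho\le0$. Finally,

$$\mathbb Ef_0=\big(1-(1-r)^2\big)d/2=td=\min\{d/2,\sqrt{2d\rho}\}.$$

*Binary logistic loss.* Here $\Gamma(v)=(z_1-y_1)(v-u)$. Let $v'$ be the projection of $v$ onto $[-b,0]$ if $u\le0$, and onto $[0,b]$ otherwise. Let $u'$ be the midpoint of that interval.

If $v\ne v'$, then $v'=0$ and $0$ lies between $u$ and $v$. Moving $u$ toward $v$ decreases $\beta(v)$, so in this case $\beta(v)\ge\ln\cosh(v/2)\ge|v|/2-\ln2$. Hence $|v-v'|\le2\beta(v)+2\ln2$ always holds.

By calibration, and because $|z_1-y_1|\le1$ and $\mathbb E|z_1-y_1|\le d/2$,

$$\mathbb E\Gamma(v)=\mathbb E(z_1-y_1)(v'-u')+\mathbb E(z_1-y_1)(v-v')\le\frac{bd}4+2\,\mathbb E\beta(v)+d\ln2 .$$

The upper bound now follows from (4).

For the lower bound, take a constant $y$ with $4y_1y_2=d$, and let $z\sim y$. Put $v=w=\ln\rho$ if $z=e_1$, and $v=w=-b$ otherwise. Let $u=\mathbb Ev$. Then $\mathbb Ef_1=\mathbb Ef_4=\mathbb Ef_5=0$ and $f_3=-\rho$.

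The number $J=\mathbb E\ln(1+e^v)-\ln(1+e^u)$ is at most $\rho$, since $e^v\le\rho$. Therefore $\mathbb Ef_2=J-\rho\le0$, and

$$\mathbb Ef_0=\operatorname{Cov}(z_1,v)-J\ge\tfrac d4(b+\ln\rho)-\rho .$$

*Logarithmic loss.* Let $\xi_c=\ln(v_c/u_c)$. Then

$$\beta(v)=\sum_cy_c(e^{\xi_c}-1-\xi_c),\qquad \Gamma(v)=\sum_c(z_c-y_c)\xi_c.$$

By calibration, $z_c=0$ almost surely when $y_c=0$, so we omit those terms. Calibration also gives $\mathbb E[z_c^2\mid y,u]\le y_c$, and hence $\mathbb E\sum_c(z_c-y_c)^2/y_c\le k-1$.

Fix $\theta\in(0,1)$. The convex conjugate of $e^\xi-1-\xi$ is $(1+s)\ln(1+s)-s$. For $s\ge-\theta$, its second derivative is at most $1/(1-\theta)$, so

$$s\xi\le e^\xi-1-\xi+\frac{s^2}{2(1-\theta)} .$$

Apply this with $\xi=\xi_c$ and $s=\theta(z_c-y_c)/y_c$, multiply by $y_c/\theta$, and sum over $c$. Taking expectations gives

$$\mathbb E\Gamma(v)\le\frac{\mathbb E\beta(v)}\theta+\frac{\theta(k-1)}{2(1-\theta)} .$$

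With $t=\theta/(1-\theta)$, inequality (4) yields $\mathbb Ef_0\le\rho+\rho/t+t(k-1)/2$. The choice $t=\sqrt{2\rho/(k-1)}$ proves the upper bound.

For the lower bound, take $y=u=(1-(k-1)\tau',\tau',\dots,\tau')$ with $\tau'$ slightly larger than $\tau$, and let $z\sim y$. Then $y$ is in the relative interior of $U$, and $\mathbb E\|z-y\|_1\le4(k-1)\tau'\le d$.

For small $t>0$, put $v=w=y+t(z-y)\in U$. Then $f_4=f_5=0$ and $f_3=-\rho$. Taylor expansion gives

$$\mathbb Ef_2=\tfrac12(k-1)t^2+O(t^3)-\rho,\qquad \mathbb Ef_0=(k-1)t+O(t^2).$$

Choosing $t$ with $\mathbb Ef_2=0$ gives $\mathbb Ef_0=\sqrt{2(k-1)\rho}+O(\rho)$. ∎

**Proof of Proposition 6.** Take one data point, and let $\mathcal F$ be the segment from $e_1$ to $e_2$. Let $\mathcal H$ be the segment from

$$u=(\tau e^\rho,\ \tau e^\rho,\ 1-2\tau e^\rho)\qquad\text{to}\qquad v=(\tau,\ 1-2\tau,\ \tau).$$

Both endpoints belong to $U$. Along the segment, the first coordinate strictly decreases and the second increases. The worst-case risk of $h\in\mathcal H$ is therefore $-\ln h_1$, and $u$ is its unique minimizer. Its excess risk under $e_2$ is

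$$B-\rho+\ln(1-2\tau)\ge B-\rho-3\tau.$$

The model $v$ has excess risk $\rho$ under $e_1$ and $0$ under $e_2$. By convexity, $\rho^*\le\mathcal E(v)\le\rho$. ∎

**Proof of Lemma 8.** Let $S=\lceil4/(\gamma\delta)\rceil$.

*The tree.* We build a tree of depth $S$ with a circuit $C_\nu$ at each node $\nu$. The root has the circuit $C$, and all the circuits have the same inputs.

An internal node $\nu$ has a child $(\nu,l,o)$ for each clause $l$ of $\varphi(C_\nu)$ and each $o\in[7]$. The number $o$ indexes the seven satisfying assignments of that clause. The child's circuit accepts $\omega$ exactly when $C_\nu(\omega)=1$ and $\pi(C_\nu,\omega)$ gives assignment $o$ to clause $l$.

The child's circuit can be built in time polynomial in the size of $C_\nu$. Since $S$ is a constant, the whole tree can be built in polynomial time.

Let $M$ be the largest number of clauses at an internal node. Repeat the clauses of each formula cyclically, along with their subtrees, until there are exactly $M$. If $C_\nu$ is unsatisfiable, every assignment still violates at least a $\gamma/2$ fraction of them.

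Call a node *live* if its circuit is satisfiable, and *dead* otherwise. All children of a dead node are dead.

*The constraints.* A *flow* gives each node a mass $p(\nu)\ge0$, with mass 1 at the root. At each internal node $\nu$, it satisfies two conditions:

- For each clause $l$, we have $\sum_o p(\nu,l,o)=p(\nu)$.
- For each variable, the sum of $p(\nu,l,o)$ over the assignments $o$ that make it true is the same for every clause $l$ that contains it. We call this sum the mass of the variable.

A flow exists. For each clause, divide $p(\nu)$ equally among the four assignments that satisfy an odd number of its literals. Every variable then has mass $p(\nu)/2$.

Let $\mathcal A=\bigcup_{i=1}^S[7]^i$ and $Q=[S]\times[M]^S$. For $q=(i,l_1,\dots,l_S)$ and $a=(o_1,\dots,o_i)$, let $p_q(a)$ be the mass of the node reached along $(l_1,o_1),\dots,(l_i,o_i)$. Answers of other lengths get probability zero.

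Each $p_q$ is a probability vector, and each node other than the root occurs as a coordinate. So the flow conditions, with equalities between repeated coordinates, explicitly describe the resulting polytope $\mathcal P$.

*Mass spreads below dead nodes.* Fix a flow and a dead internal node $\nu$. Set a variable to true exactly when its mass exceeds $p(\nu)/2$. If $p(\nu,l,o)>p(\nu)/2$, then this assignment agrees with $o$ on clause $l$, and satisfies that clause.

Hence at least a $\gamma/2$ fraction of the clauses have $\max_op(\nu,l,o)\le p(\nu)/2$. For these clauses, $\sum_op(\nu,l,o)^2\le p(\nu)^2/2$. For the others, the sum is at most $p(\nu)^2$. Therefore

$$\frac1M\sum_{l,o}p(\nu,l,o)^2\le(1-\gamma/4)\,p(\nu)^2. \tag{5}$$

For each depth $i$, define

$$W_i=M^{-i}\sum_{\nu\text{ dead, depth }i}p(\nu)^2,\qquad A_i=M^{-i}\sum_{\nu\text{ live, depth }i}p(\nu).$$

By (5), the children of dead nodes contribute at most $(1-\gamma/4)W_i$ to $W_{i+1}$. The dead children of live nodes have total normalized mass $A_i-A_{i+1}$, and each mass is at most 1. Thus

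$$W_{i+1}\le(1-\gamma/4)W_i+A_i-A_{i+1}.$$

Summing over $i=0,\dots,S-1$ gives $\frac\gamma4\sum_{i=1}^SW_i\le W_0+A_0=1$. Consequently,

$$\mathbb E_q\sum_{a\text{ leading to a dead node}}p_q(a)^2=\frac1S\sum_{i=1}^SW_i\le\delta .$$

*The two cases.* If $C$ is unsatisfiable, every node is dead, and part 1 follows.

Suppose that $\omega$ is the only satisfying input of $C$. Every live circuit then accepts exactly $\omega$, so a live internal node has exactly one live child for each clause. Hence each $q$ has exactly one answer $a_q$ that leads to a live node.

The indicator of the live nodes is a flow, because the live children of $\nu$ all agree with the single assignment $\pi(C_\nu,\omega)$. This proves part 2. ∎

**Proof of Lemma 9.** *A finite array.* Take an admissible distribution with $\mathbb Ef_0\ge\Phi-\sigma/2$. Draw $(y_i,u_i)$ independently for $i\in[I]$. Given $(y_i,u_i)$, draw $(z_{ir},v_{ir},w_{ir})$ independently from the conditional distribution, for $r\in[I]$.

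As $I\to\infty$, the averages of $f_0,\dots,f_5$ over $(i,r)$ converge in probability to their expectations. By calibration, the average over $i$ of $\|y_i-\frac1I\sum_rz_{ir}\|_2$ converges to zero in probability.

Move the entries to nearby rational points, and redefine $y_i=\frac1I\sum_rz_{ir}$. The functions $f_0,\dots,f_5$ are bounded and uniformly continuous. So, for large $I$, some outcome gives a rational array in which $f_0$ has average at least $\Phi-\sigma$, and $f_1,\dots,f_5$ have averages at most $\sigma$.

*The labelings.* The points of the block are the pairs $(i,g)$, where $i\in[I]$ and $g$ is any function from $\mathcal A$ to $[I]$. We define two kinds of labelings and three kinds of models by their values at $(i,g)$:

$$\bar Y:\ y_i,\qquad Z^a:\ z_{i,g(a)},\qquad \mathbf u:\ u_i,\qquad \mathbf v^a:\ v_{i,g(a)},\qquad \mathbf w^a:\ w_{i,g(a)} .$$

For uniform $g$, the values $g(a)$ are independent and uniform. Given $i$, the vectors $z_{i,g(a)}-y_i$ are therefore independent and centered, with mean squared norm at most 1. Together with the bound on $f_1$, this proves part 1.

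Let $R_0=\hat R(\mathbf u,\bar Y)$ and $R_1=\hat R(\mathbf w^a,Z^a)$, which does not depend on $a$. Since $y_i$ is the mean of its row, $\hat R(\mathbf u,Z^a)=R_0$. Writing $\rho'=\rho+\sigma$, the bounds on $f_0,f_2,f_3$ become

$$R_1\le R_0-\Phi+\sigma,\qquad \hat R(\mathbf v^a,\bar Y)\le R_0+\rho',\qquad \hat R(\mathbf v^a,Z^a)\le R_1+\rho'. \tag{6}$$

*The class.* Let $\mathcal C$ be the convex hull of $\mathbf u$ and all the $\mathbf v^a$ and $\mathbf w^a$. By the bounds on $f_4$ and $f_5$, the linearization of $\hat R(\cdot,\bar Y)$ at $\mathbf u$ is at least $R_0-\sigma$ at each of these generators. By convexity,

$$\hat R(h,\bar Y)\ge R_0-\sigma\qquad\text{for all }h\in\mathcal C. \tag{7}$$

The hull may contain models that are much better than $\mathbf w^a$ under $Z^a$, which would spoil part 3. We therefore truncate it. For $s\ge0$, let

$$\mathcal C_s=\{h\in\mathcal C:\hat R(h,\bar Y)\le R_0+s\},\qquad V(s)=\min_{h\in\mathcal C_s}\hat R(h,Z^a).$$

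Permutations of $\mathcal A$ permute the points of the block and preserve $\mathcal C_s$, so $V$ does not depend on $a$. The function $V$ is finite, nonincreasing and convex, and hence continuous for $s>0$. By (6), $V(\rho')\le R_1+\rho'$. Also, $V(s)\le R_1$ for $s\ge B$.

Let $s$ be the smallest number at least $\rho'$ with $V(s)\le R_1$. Either $s=\rho'$ or $V(s)=R_1$. In both cases,

$$V(\rho')-V(s)\le\rho'. \tag{8}$$

Choose a rational polytope $\mathcal B\subseteq\mathcal C$ so close to $\mathcal C_s$ in Hausdorff distance that each model in either set has a counterpart in the other whose risk differs by at most $\sigma$ under every labeling. Part 2 follows from (7), (6) and $V(s)\le R_1$.

For part 3, take a model that attains $V(\rho')$. It lies in $\mathcal C_{\rho'}\subseteq\mathcal C_s$, so it has a counterpart $h^a\in\mathcal B$. Under $\bar Y$, the risk of $h^a$ is at most $R_0+\rho'+\sigma$, while the minimum over $\mathcal B$ is at least $R_0-\sigma$. Under $Z^a$, its risk is at most $V(\rho')+\sigma$, while the minimum is at least $V(s)-\sigma$. Using (8), both excess risks are at most $\rho'+2\sigma=\rho+3\sigma$. ∎

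**Proof of Theorem 7.** Excess risks are nonnegative, so we may assume that $\varepsilon\le\Phi$. Choose a rational $\alpha\in(0,1)$ with $(\Phi-\varepsilon)/\alpha<\Phi$. Then choose $\sigma>0$ so small that

$$\alpha(d+3\sigma)\le d,\qquad \alpha(\rho+4\sigma)\le\rho,\qquad (\Phi-\varepsilon)/\alpha\le\Phi-7\sigma. \tag{9}$$

Choose $\delta>0$ with $\max\{1,B\}\sqrt{k\delta}\le\sigma$. Take $\mathcal A$ from Lemma 8 and the block from Lemma 9. These objects do not depend on the input circuit. Since $\Phi\ge7\sigma$, part 2 of Lemma 9 shows that $Z^a\ne\bar Y$.

*The instance.* Given a circuit $C$, compute $Q$ and $\mathcal P$. Use one copy of the block for each $q\in Q$, and let $\mathcal H=\mathcal B^Q$. Let $\mathcal F$ consist of the labelings whose blocks are

$$Y_q=\sum_ap_q(a)Z^a,\qquad q\in Q,$$

for some $p\in\mathcal P$. By orthogonality, $p_q(a)=\langle Y_q-\bar Y,Z^a-\bar Y\rangle/\|Z^a-\bar Y\|^2$. Substituting this expression gives explicit rational linear constraints for $\mathcal F$.

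For $Y\in\mathcal F$, we define a simpler labeling $Y'$. If $C$ is unsatisfiable, let $Y'_q=\bar Y$. If $C$ has a unique satisfying input, let

$$Y'_q=\bar Y+p_q(a_q)\,(Z^{a_q}-\bar Y).$$

In both cases, Lemma 8 and part 1 of Lemma 9 give $\|Y-Y'\|^2\le\delta$. Hence $\|Y-Y'\|_1\le\sqrt{k\delta}\le\sigma$. By (1), replacing $Y$ with $Y'$ changes every risk by at most $\sigma/2$ and every excess risk by at most $\sigma$.

*Unsatisfiable circuits.* By part 2 of Lemma 9,

$$\hat R(h,Y)\ge R_0-2\sigma\qquad\text{for all }h\in\mathcal H\text{ and }Y\in\mathcal F. \tag{10}$$

*Uniquely satisfiable circuits.* Each $Y'_q$ lies on the segment from $\bar Y$ to $Z^{a_q}$. It follows that $D\le(d+\sigma)+2\sigma$.

Consider the model that uses $h^{a_q}$ on block $q$. Since $\mathcal H$ is a product, its excess risk is the average of its excess risks on the blocks. By convexity along each segment and part 3 of Lemma 9, this is at most $\rho+3\sigma$ under $Y'$. Hence $\rho^*\le\rho+4\sigma$.

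The labeling $Y^*$ with blocks $Z^{a_q}$ is feasible. By part 2 of Lemma 9,

$$\mathcal E(h)\le\Phi-7\sigma\quad\Longrightarrow\quad\hat R(h,Y^*)\le R_0-5\sigma. \tag{11}$$

*The decision procedure.* Add points that have one feasible label and one allowed prediction, until the original points form an $\alpha$ fraction of the total. To make the counts integral, we may first repeat every point of the block equally often, which preserves Lemma 9. The padding multiplies $D$, $\rho^*$ and every $\mathcal E(h)$ by $\alpha$. By (9), a uniquely satisfiable circuit now gives a $(d,\rho)$-instance.

Run the assumed learner for its polynomial time bound, and reject unless it returns a model in the class. Let $h$ be the restriction of that model to the original points. Estimate $\min_{Y\in\mathcal F}\hat R(h,Y)$ to within $\sigma$. This is a rational linear program once the loss is replaced by a fixed rational polynomial that approximates it to within $\sigma$. Accept if the estimate is below a fixed rational number in $(R_0-4\sigma,R_0-3\sigma)$.

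By (10), the procedure never accepts an unsatisfiable circuit. For a uniquely satisfiable circuit, with probability at least $2/3$ we have $\mathcal E(h)\le(\Phi-\varepsilon)/\alpha\le\Phi-7\sigma$, and the procedure accepts by (11). The theorem of Valiant and Vazirani gives NP = RP. ∎
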